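# The Transportation Cost of Pareto Front Identification: A Faster Algorithm and Nearly Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** To identify the Pareto front of a Gaussian bandit, Track-and-Stop repeatedly computes the closest model with a different front. With $K$ arms in dimension $d$, of which $p$ are Pareto optimal, crepon, Garivier and Koolen solve this problem in time $O(Kp^d)$ for fixed $d$. They ask whether a polynomial of fixed degree suffices, or whether a matching lower bound holds. We lower the time to $O((K-p+1)\,p^{d-1}\log p)$ for every fixed $d\ge3$, and we show that no fixed degree suffices unless FPT = W[1]. We then give a barrier to improving the leading term $d$ of the exponent. A running time $K^{cd}$ with $c<1$ would beat exhaustive search by the same factor $c$ in the exponent, both for bounded Diophantine equations of every degree and for CNF formulas with $n^{1+\Omega(1)}$ clauses.

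## 1 INTRODUCTION

In Pareto front identification (Auer et al., 2016), a learner samples arms with vector-valued rewards until she can name the undominated ones with a prescribed confidence. The asymptotically optimal number of samples is attained by Track-and-Stop (Garivier and Kaufmann, 2016) and by its game-based variants (Degenne et al., 2019). These methods need the cheapest way to move the current means so that the answer changes. For Pareto fronts this *transportation cost* is the value of a non-convex problem. For Gaussian arms with identity covariance, crepon, Garivier and Koolen (2024, Theorem 1) compute it in time
$$O\left(\big(K(p+d)+d^3p\big)\binom{p+d-1}{d-1}\right).\tag{1}$$
Their algorithm enumerates cells on which the problem is convex. Kone et al. (2025) avoid the computation by posterior sampling, but (1) remains the best bound we know for the problem itself in dimension $d\ge3$. crepon et al. leave two questions open: is there an algorithm whose degree in $K$ is independent of $d$, and is there a lower bound matching (1)?

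We improve (1) and address both questions. Theorem 1 is unconditional, and gains a factor of order at least $p/\log p$ in every fixed dimension $d\ge3$. Theorem 2 answers the first question negatively unless FPT = W[1]. Theorem 3, our main technical result, matches the exponent up to a factor $1-o(1)$, provided that exhaustive search is essentially optimal for one of two problems: bounded Diophantine equations of large degree, or CNF formulas with a slightly superlinear number of clauses.

These assumptions need a comment. The exponential time hypothesis and its strong form have been refuted (OpenAI, 2026), and we use neither. Satisfiability at fixed clause width $k$ can now be decided in time $2^{O_k(n\log\log n/\sqrt{\log n})}$. This does not cover formulas with $n^{1+\kappa}$ clauses of unbounded width. Assuming that those require time $2^{(1-o(1))n}$ for every $\kappa>0$ is a strong form of the Satisfiability Hypothesis (Stearns and Hunt, 1990; MIT Hardness Group et al., 2026). Likewise, recent algorithms for problems of bounded arity save a fraction of the exponent that depends on the arity (Bringmann and Gorbachev, 2026), whereas our reduction would give a saving independent of the degree. We know of no refutation of either assumption, and we state Theorem 3 as a reduction, which holds regardless.

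Several ingredients come from earlier work. The cells, their count through load vectors and their difference constraints are taken from crepon et al. The cells are those of a tropical hyperplane arrangement (Develin and Sturmfels, 2004; Dochtermann et al., 2012). We move between them by successive shortest paths (Ahuja et al., 1993), and related parametric methods exist for concave production-transportation problems (Tuy et al., 1996). W[1]-hardness in the dimension is known for largest empty boxes (Giannopoulos et al., 2012). Packing Boolean constraints into a few integers by Chinese remaindering is an idea of Williams (2018) and Chen (2020), developed further by Saha et al. (2026). We also use the width reduction of Schuler (2005). The new part of the lower bound is the simulation of a polynomial equation by a bandit in which almost every objective carries about $\log_2K$ bits of the unknown.

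### 1.1 Setting

Arm $k\in[K]$ returns samples from $\mathcal N(\mu_k,I_d)$, where the means $\mu_k=(\mu_k^j)_{j\in[d]}$ are distinct. A strategy is $\delta$-PAC if it stops and returns the Pareto set with error probability at most $\delta$.

Upper bounds count arithmetic operations and comparisons, as in (1). Lower bounds concern rational inputs of total bit length $N$, and the exponent in $N^{O(1)}$ never depends on $d$. On rational inputs, each operation of our algorithms takes time $N^{O(1)}$.

### 1.2 Pareto optimality

Arm $k$ is dominated by arm $l\ne k$ if $\mu_k^j\le\mu_l^j$ for all $j$. The Pareto set $p(\mu)$ consists of the undominated arms, and $p$ is its size. We write $u_+=\max(u,0)$, coordinatewise for vectors.

Section 2 states the optimization problem. Section 3 gives the algorithm and Section 4 the lower bounds. Three proofs are deferred to the appendices.

## 2 FROM THE SAMPLE COMPLEXITY TO THE TRANSPORTATION COST

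For a probability vector $w$ with positive entries, let
$$\mathrm{TC}(\mu,w)=\inf_{\lambda:\,p(\lambda)\ne p(\mu)}\ \sum_{k}\frac{w_k}2\|\mu_k-\lambda_k\|^2 .$$
Minimizers are taken in the closure of the feasible set. Every $\delta$-PAC strategy needs at least $\mathrm{kl}(\delta,1-\delta)/\sup_w\mathrm{TC}(\mu,w)$ samples in expectation (Garivier and Kaufmann, 2016). The value of TC gives the stopping statistic, and a minimizer gives a supergradient in $w$.

**Proposition 1 (Removing or adding a point; crepon et al., 2024, Section 3).** *$\mathrm{TC}(\mu,w)$ is the smallest of the removal costs*
$$\frac12\frac{w_kw_l}{w_k+w_l}\|(\mu_k-\mu_l)_+\|^2,\qquad k\ne l\in p(\mu),$$
*and the addition costs $\min_{x\in\mathbb R^d}g_{k_0}(x)$ for $k_0\notin p(\mu)$, where*
$$g_{k_0}(x)=\frac{w_{k_0}}2\|x-\mu_{k_0}\|^2+\sum_{k\in p(\mu)}\frac{w_k}2\min_{j\in[d]}(\mu_k^j-x_j)_+^2 .$$
*A minimizer $\lambda$ is obtained from the best pair $(k,l)$ or $(k_0,x)$ in time $O(Kd)$.*

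## 3 COMPUTING THE TRANSPORTATION COST FASTER

**Theorem 1 (Improved algorithmic complexity).** *The transportation cost and a minimizer can be computed in time*
$$O\left(Kpd+\Big((K-p)\,d\log\big(2+\tfrac pd\big)+d^2\log p+d^3\Big)\binom{p+d-1}{d-1}\right),$$
*and also in time $O(Kpd+(K-p)\,d\,3^p)$.*

For $d\ge2$ the first bound is never worse than (1), because $d\log(2+p/d)=O(p+d)$. For fixed $d\ge3$ it is $O((K-p+1)p^{d-1}\log p)$. The second bound is useful when $d$ is large compared with $p$. We do not improve the special $O(Kp+p\log p)$ algorithm of crepon et al. for $d=2$.

For a map $\varphi:p(\mu)\to[d]$, let $g_{k_0,\varphi}$ be $g_{k_0}$ with the choice $j=\varphi(k)$ in place of the minimum over $j$. Thus $g_{k_0}=\min_\varphi g_{k_0,\varphi}$. The map is *valid* if some $x\in\mathbb R^d$ satisfies
$$\mu_k^{\varphi(k)}-x_{\varphi(k)}\le\mu_k^j-x_j\qquad\text{for all }k\in p(\mu),\ j\in[d].\tag{2}$$
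Write $I_j=\varphi^{-1}(j)$, and call $(|I_j|)_{j\in[d]}$ the *load* of $\varphi$. There are $\binom{p+d-1}{d-1}$ possible loads.

### 3.1 Walking through the cells

**Lemma 1 (One map per load suffices).** *If a family of valid maps contains one map of each load, then for every $k_0$ it contains a map $\varphi$ with $\min g_{k_0,\varphi}=\min g_{k_0}$.*

*Proof.* Let $x^*$ minimize $g_{k_0}$. Pick $x$ near $x^*$ such that each arm $k$ has a unique index $\varphi^*(k)$ minimizing $\mu_k^j-x_j$. If $x$ is close enough, this index is also minimizing at $x^*$, so $g_{k_0,\varphi^*}(x^*)=g_{k_0}(x^*)$.

Let $\varphi$ be the member of the family with the same load as $\varphi^*$. Sum its inequalities (2) over $k$, with $j=\varphi^*(k)$. The coordinates of the witness cancel, giving $\sum_k\mu_k^{\varphi(k)}\le\sum_k\mu_k^{\varphi^*(k)}$. If $\varphi\ne\varphi^*$, the same summation for $\varphi^*$ at $x$ gives the strict reverse inequality. Hence $\varphi=\varphi^*$. ∎

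**Lemma 2 (Cost of a step).** *Let $\varphi$ be valid with $I_d\ne\varnothing$, and let $j^*<d$. Reassigning at most $d-1$ arms gives a valid map in which one unit of load has moved from $d$ to $j^*$. With the data structures below, this takes time $O(d^3+d^2\log p)$.*

*Proof.* Form a graph on $[d]$ with an arc $i\to j$ of length $\min_{k\in I_i}(\mu_k^j-\mu_k^i)$ whenever $I_i\neq\varnothing$ and $j\ne i$. Condition (2) says that each arc has length at least $x_j-x_i$. So the graph has no negative cycle.

Every vertex is reachable from $d$, and the distances $x_j=\mathrm{dist}(d,j)$ satisfy (2). Take a simple shortest path from $d$ to $j^*$. For each of its arcs $i\to j$, move an arm attaining the arc length from $I_i$ to $I_j$. This arm has $\mu_k^i-x_i=\mu_k^j-x_j$, so $x$ also witnesses the validity of the new map. The load changes as claimed.

For each pair $(i,j)$, keep $I_i$ in a balanced search tree ordered by $\mu_k^j-\mu_k^i$. Bellman–Ford takes time $O(d^3)$, and each moved arm changes $O(d)$ trees. ∎

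### 3.2 Optimizing without scanning the front

We have $\min g_{k_0,\varphi}=\sum_j\min_u f_{j,I_j}(u)$, where
$$f_{j,I}(u)=\frac{w_{k_0}}2(u-\mu_{k_0}^j)^2+\sum_{k\in I}\frac{w_k}2(\mu_k^j-u)_+^2 .$$
Keep $I_j$ in one more balanced tree, ordered by $\mu_k^j$. Each node stores the sums of $w_k$, $w_k\mu_k^j$ and $w_k(\mu_k^j)^2$ over its subtree. These trees do not depend on $k_0$, and maintaining them fits in the bound of Lemma 2.

**Lemma 3 (Cost of a dominated arm).** *Given these trees, $g_{k_0,\varphi}$ can be minimized in time $O(d\log(2+p/d))$.*

*Proof.* The derivative of $f_{j,I_j}$ is continuous and increasing. Descend the $j$-th tree, maintaining the three sums over the arms to the right of the current node. They give the derivative at the current key in constant time, and its sign determines the next child. The descent ends with an interval that contains the minimizer and on which $f_{j,I_j}$ is a known quadratic. The total time is $O(\sum_j\log(2+|I_j|))$, and concavity of the logarithm gives the bound. ∎

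*Proof of Theorem 1.* To find the Pareto set, repeatedly extract a remaining arm of largest coordinate sum and delete the arms it dominates. This and the removal costs take time $O(Kpd)$.

Loads correspond to nondecreasing sequences of at most $p$ elements of $[d-1]$, with the remaining load placed on $d$. These sequences form a tree in which a child appends one element. At the root we use the constant map $\varphi\equiv d$, which is valid. Traverse the tree depth first, applying Lemma 2 on the way down and undoing its moves on the way up. At each node, apply Lemma 3 to every dominated arm and retain the best pair $(k_0,x)$. By Lemma 1 and $g_{k_0}\le g_{k_0,\varphi}$, the retained pair is optimal. This proves the first bound.

For the second, fix $k_0$ and tabulate $\min f_{j,I}$ for all $j$ and $I\subseteq p(\mu)$, in time $O(dp2^p)$. Set $V_1(I)=\min f_{1,I}$ and
$$V_j(I)=\min_{I'\subseteq I}\big(V_{j-1}(I\setminus I')+\min f_{j,I'}\big).$$
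Then $V_d(p(\mu))=\min g_{k_0}$, and the recursion takes time $O(d3^p)$. ∎

## 4 LOWER BOUNDS ON THE RUNNING TIME

Both results hold even if the assumed algorithm only handles instances with one dominated arm, so that $K=p+1$.

**Theorem 2 (No dimension-independent degree).** *If TC can be computed in time $f(d)N^{O(1)}$ for a computable $f$, then FPT = W[1].*

**Theorem 3 (Leading term of the exponent).** *Suppose that TC can be computed in time $f(d)K^{cd}N^{O(1)}$, where $0<c<1$. Then the following hold for every $\eta>0$.*

*(a) For all fixed $L$ and $h$, one can decide whether an integer polynomial of degree $h$ in $L$ variables has a zero in $\{0,\dots,B-1\}^L$ in time $B^{cL+2+\eta}$, up to a factor polynomial in the length of its coefficients.*

*(b) If $\log f(d)\le d^{O(1)}$, then for some $\kappa>0$, satisfiability of CNF formulas with $n$ variables and at most $n^{1+\kappa}$ clauses of any width can be decided in time $O(2^{(c+\eta)n})$.*

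Theorem 1 gives such an algorithm with $c=1$, for which (a) and (b) correspond to exhaustive search.

The difficulty in Theorem 3 is one of sign. Minimizing within a cell naturally produces terms $-\ell^2/(1+\ell')$, whereas testing an equation $P=0$ calls for $+P^2$. We first produce positive fourth powers using few extra coordinates. With them we confine the unknown to a sphere, on which reciprocals of affine functions become available with both signs.

All data below are rational. A parameter chosen "large enough" or "small enough" only has to beat an explicit bound, obtained from the earlier data by the triangle inequality. There are boundedly many rounds of such choices, so all numbers have polynomial length.

### 4.1 Turning a function into a bandit

For $x\in\mathbb R^m$ put $x_0=0$. A *hinge* is a function $H(x)=\min(a-x_i,\,a'-x_j)$ with $0\le i,j\le m$, where $i=j$ is allowed. A function is *admissible* if it has the form
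$$E(x)=w_0\|x\|^2+\ell(x)+\sum_kc_kH_k(x)+\sum_kc_k'\,\big(H_k'(x)\big)_+^2,$$
with $\ell$ affine, hinges $H_k,H'_k$, and positive $w_0,c_k,c_k'$. Note that $-(x_i-x_j-t)_+=\min(t-x_i,-x_j)+x_j$. Hence a concave piecewise linear function of $x_i-x_j$ is an affine function plus a positive combination of hinges, one per kink.

The following lemma is proved in Appendix A.

**Lemma 4 (Realizing an admissible function).** *Given an admissible $E$ with $J$ hinges and an accuracy $\eta>0$, one can construct in polynomial time an instance with $d=m+3$ and $K=p+1\le J+3$ whose transportation cost determines $\min E$ to within $\eta$.*

### 4.2 Selecting a lattice point

Fix an integer $Z\ge1$ and nonempty sets $Z_1,\dots,Z_m\subseteq\{0,\dots,Z\}$, and let $Z_0=\{0\}$. We write $x=z+y$ with $z\in\prod_jZ_j$ and $z_0=y_0=0$. A *perturbation* is a function
$$\Phi(z,y)=\sum_{0\le i<j\le m}\Big[c_{ij}(z_i-z_j)+c'_{ij}(z_i-z_j)(y_i-y_j)+c''_{ij}(z_i-z_j)(x_i+x_j)(y_i-y_j)\Big],$$
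given by tables on the difference sets $Z_i-Z_j$. Its *size* is the largest absolute value of a table entry. It is *flat* if all $c''_{ij}$ vanish, and it is a *pair function* if all $c'_{ij}$ vanish too. Since
$$(x_i+x_j)(y_i-y_j)=(z_i+z_j)(y_i-y_j)+y_i^2-y_j^2,\tag{3}$$
a perturbation is a quadratic polynomial in $y$ without cross terms. The terms with $i=0$ provide all functions $v(z_j)+v'(z_j)y_j+v''(z_j)y_j^2$. For $\Phi$ of small size, define
$$\Psi_\Phi(z)=\min_{y\in\mathbb R^m}\big(\|y\|^2+\Phi(z,y)\big).$$

The next lemma is proved in Appendix B.

**Lemma 5 (Simulating a perturbation).** *Let $0\le\sigma\le mZ$ and $0\le\pi\le mZ^2$ be integers, and let $\Pi$ be a pair function with nonnegative integer values. Put*
$$\Omega=\Big\{z\in\prod_jZ_j:\ \sum_jz_j=\sigma,\ \sum_jz_j^2=\pi,\ \Pi(z)=0\Big\}.$$
*One can compute $\varepsilon>0$ such that, for every $\Phi$ of size at most $\varepsilon$, one can compute an admissible $E$ with $O(m^2Z)$ hinges and*
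$$\min\{\varepsilon,\min E\}=\min\{\varepsilon,\min_\Omega\Psi_\Phi\}.$$
*Here $\min_\varnothing=+\infty$. The time is polynomial in $m$, $Z$ and the length of the tables.*

*Proof of Theorem 2.* We reduce from $m$-Clique in a graph on $[n]$. Encode vertex $v$ by $v+2nv^2$, and let every $Z_j$, $j\ge1$, be the set of codes. The difference of the codes of $v\ne v'$ determines $v-v'$ by reduction modulo $2n$. It then determines $v+v'$, and hence $(v,v')$. So the number $\Pi(z)$ of pairs $i<j$ that do not encode an edge is a pair function.

A clique exists exactly when $\Omega\ne\varnothing$ for one of the polynomially many pairs $(\sigma,\pi)$. With $\Phi=0$, Lemma 5 gives $\min E=0$ if $\Omega\neq\varnothing$ and $\min E\ge\varepsilon$ otherwise. Lemma 4 distinguishes these cases using an instance of polynomial length in dimension $m+3$. ∎

### 4.3 Producing a positive quartic

Fix positive integers $L,s,r,A$ and $b\ge2$, and let $m=sL+A$ and $Z=(2b)^r$. The first $sL$ coordinates are *selectors*, split into groups $G_1,\dots,G_L$ of size $s$. Selector $j$ holds a row of digits $\xi_j\in\{0,\dots,b-1\}^r$, encoded as
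$$z_j=\sum_{e=1}^r\xi_{j,e}(2b)^{e-1},$$
and $Z_j$ is the set of these codes. Digit differences lie in $(-b,b)$, so $z_i-z_j$ determines $\xi_i-\xi_j$. The other $A$ coordinates are *auxiliary*, with $Z_j=\{0\}$.

A function $\sum_{j\le sL}v_j(z_j)$ is called *additive*. A *simple form* is a sum $\sum_{j\in G_\gamma}\theta_ju_j$, where $u_j=\langle\alpha,\xi_j\rangle$ for a vector $\alpha$ common to the group. Then $u_i-u_j$ is a function of $z_i-z_j$. With sums taken over the group,
$$\Big(\sum_j\theta_ju_j\Big)\Big(\sum_j\theta_jv_j\Big)=\Big(\sum_j\theta_j\Big)\sum_j\theta_ju_jv_j-\sum_{i<j}\theta_i\theta_j(u_i-u_j)(v_i-v_j).\tag{4}$$
Taking $v=u$ shows that the square of a simple form is a pair function. Taking $v=y$ shows that its product with $\sum_j\theta_jy_j$ is a perturbation.

For each group, fix a simple form
$$S_\gamma=\sum_{j\in G_\gamma}\theta_j\langle\alpha_\gamma,\xi_j\rangle\tag{5}$$
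with $\alpha_\gamma\in\mathbb Z^r$ and integers $\theta_j$ that are distinct within the group. Write $S=(S_1,\dots,S_L)$. Also fix $\sigma_\gamma\in\{0,\dots,s(b-1)\}^r$, and let
$$\Pi=\sum_\gamma\Big\|\sum_{j\in G_\gamma}\xi_j-\sigma_\gamma\Big\|^2.$$
This is a pair function by (4). Let $\Omega$ be as in Lemma 5, where $\sigma$ is the value of $\sum_jz_j$ forced by $\Pi=0$.

A *program* with $J$ fractions is a function
$$F(S)=\ell(S)+c\|S\|^2+c'\sum_\gamma S_\gamma^4-\sum_{k=1}^Jc_k\frac{\ell_k(S)^2}{1+\ell_k'(S)},$$
where $\ell,\ell_k$ are affine, the $\ell'_k$ are linear, and $c_k>0$. Its *slope* is the largest absolute value of a coefficient of the $\ell_k'$.

**Lemma 6 (Running a program).** *Given $\varepsilon>0$, one can compute $\tau_0>0$ with the following property. For every program $F$ with slope at most $\tau_0$ and at most $A-3L$ fractions, one can compute a perturbation $\Phi$ of size at most $\varepsilon$ and a number $\zeta>0$ such that $\zeta^2\le\varepsilon$ and*
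$$|\zeta^{-2}\Psi_\Phi-F(S)|\le1/8\quad\text{on }\Omega .$$

*Proof.* A *gadget* for a function $F_0$ on a coordinate set $I$ is a family of perturbations $\Phi_\zeta$ with three properties:

- $\Phi_\zeta$ depends on $y$ only through $(y_j)_{j\in I}$;
- its size is at most $\varepsilon/(m+1)$ for small $\zeta$;
- $\Psi_{\Phi_\zeta}=\zeta^2F_0+O(\zeta^3)$ on $\Omega$.

Gadgets on disjoint sets add, because the minimization separates. We build gadgets for the terms of $F$.

*Pair functions.* For a pair function $C$, the family $\zeta^2C$ is a gadget on the empty set. This handles $\ell(S)+c\|S\|^2$.

*Fractions.* Let $k$ be auxiliary and $j$ a selector. Since $z_j-z_k=z_j$, the function $v(z_j)y_k=v(z_j)y_j-v(z_j)(y_j-y_k)$ is a perturbation. By (3), so is $v(z_j)y_k^2$. Thus $Ty_k$ and $Ty_k^2$ are perturbations for every additive $T$.

Assign one auxiliary coordinate to each fraction, and index the fraction by that coordinate $k$. Choose a rational $a$ with $|a^2-c_k|\le\zeta$. The perturbation $2\zeta a\,\ell_k(S)y_k+\ell_k'(S)y_k^2$ has
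$$\Psi=-\zeta^2a^2\frac{\ell_k(S)^2}{1+\ell_k'(S)}.$$
It satisfies the size condition when $\tau_0$ is small enough, so it is a gadget for the fraction.

*Evaluation at a displacement.* Let $Y=(Y_j(z))_{j\in I}$ be such that $\langle Y,y\rangle$ is a perturbation and $\|Y\|^2$ is a pair function, both of small enough size. Let $\Phi'$ be any perturbation that depends on $y$ only through $I$. Put
$$\Phi_\zeta=-2\langle Y,y\rangle+\|Y\|^2+\zeta^2\Phi'.$$
Extending $Y$ by zero outside $I$, we obtain
$$\Psi_{\Phi_\zeta}=\min_y\big(\|y-Y\|^2+\zeta^2\Phi'(z,y)\big)=\zeta^2\Phi'(z,Y)+O(\zeta^4).$$
So this is a gadget for $\Phi'(z,Y)$.

As a first application, let $X$ be a simple form, $T,T'$ additive, and $k$ auxiliary. Take $I=\{k\}$, $Y_k=\tau X$ with $\tau$ small, and $\Phi'=\tau^{-2}Ty_k^2+\tau^{-1}T'y_k$. One auxiliary coordinate thus provides a gadget for
$$TX^2+T'X.\tag{6}$$

*Fourth powers.* Fix $\gamma$ and take $I=G_\gamma$. Write $u_j=\langle\alpha_\gamma,\xi_j\rangle$, and let brackets denote sums over the group, so that $S_\gamma=[\theta u]$. Put $Y_j=\tau\theta_jS_\gamma$ with $\tau$ small. This displacement is allowed by (4). Take
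$$\Phi'=-\frac{c'}{2\tau^2}\sum_{i<j}\frac{\theta_i+\theta_j}{\theta_i-\theta_j}(u_i-u_j)^2(x_i+x_j)(y_i-y_j),$$
with $i,j\in G_\gamma$. Then $\Phi'(z,Y)=-\frac{c'}2S_\gamma^2\Sigma_1-\frac{c'}{2\tau}S_\gamma\Sigma_2$, where
$$\Sigma_1=\sum_{i<j}(\theta_i+\theta_j)^2(u_i-u_j)^2=\sum_{i,j}(\theta_i+\theta_j)^2u_j^2-2[u][\theta^2u]-2S_\gamma^2$$
and
$$\begin{aligned}\Sigma_2&=\sum_{i<j}(\theta_i+\theta_j)(u_i-u_j)^2(z_i+z_j)\\&=s[\theta u^2z]+[z][\theta u^2]-2[u][\theta uz]+[\theta][u^2z]-2S_\gamma[uz]+[\theta z][u^2].\end{aligned}$$
On $\Omega$ the sums $[u]$ and $[z]$ are known constants, because $[\xi]=\sigma_\gamma$. With $S'=[\theta z]$, it follows that on $\Omega$
$$\Phi'(z,Y)=c'S_\gamma^4+T_1S_\gamma^2+T_2S_\gamma+T_3S_\gamma S'$$
for additive $T_1,T_2,T_3$. Now $4S_\gamma S'=(S_\gamma+S')^2-(S_\gamma-S')^2$, and $S_\gamma\pm S'=[\theta(u\pm z)]$ are simple forms. Three gadgets of type (6) therefore cancel everything except $c'S_\gamma^4$.

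Altogether we have used at most $m+1$ gadgets on disjoint sets. Their sum, for $\zeta$ small enough, is the required $\Phi$. ∎

### 4.4 Encoding a polynomial equation

For $t,h\ge1$, say that $P(S)$ has *format* $(t,h)$ if it is a sum of at most $t$ terms, each an integer times a product of at most $h$ integer linear forms.

**Lemma 7 (Polynomials on a sphere).** *Let $P$ have format $(t,h)$, let $B,R\ge0$ be integers, and let $\tau_0>0$. One can compute a program $F$ with slope at most $\tau_0$ and at most $2h4^ht^2L^2+3\binom L2$ fractions such that, for $S\in\mathbb Z^L\cap[-B,B]^L$,*
$$F(S)\le\tfrac14\ \text{ if }\|S\|^2=R\text{ and }P(S)=0,\qquad F(S)\ge\tfrac34\ \text{ otherwise}.$$

*Proof.* The polynomial $P^2$ has format $(t^2,2h)$. To each product of $e\ge1$ forms, apply
$$X_1\cdots X_e=\frac1{2^ee!}\sum_{\varsigma\in\{\pm1\}^e}\varsigma_1\cdots\varsigma_e\Big(\sum_i\varsigma_iX_i\Big)^e,$$
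and approximate each power using
$$\frac1{e!\,\tau^e}\sum_{i=0}^e\binom ei\frac{(-1)^i}{1+i\tau X}=\frac{X^e}{\prod_{i=1}^e(1+i\tau X)}.$$
For small $\tau$, this approximates $P^2$ within $1/8$ on $[-B,B]^L$ by a constant plus a linear combination of at most $2h4^ht^2$ reciprocals $1/(1+\langle a,S\rangle)$. We may arrange that $\|a\|_\infty\le\tau_0$, that $\|a\|^2R\le1/2$, and that all denominators are at least $1/2$ on the cube.

A reciprocal with a negative coefficient is already a fraction of a program. For a positive coefficient we use Lagrange's identity. On the sphere $\|S\|^2=R$ it gives
$$-\sum_{\gamma<\gamma'}\frac{(a_\gamma S_{\gamma'}-a_{\gamma'}S_\gamma)^2}{1+\langle a,S\rangle}=\frac{\langle a,S\rangle^2-\|a\|^2R}{1+\langle a,S\rangle}=\langle a,S\rangle-1+\frac{1-\|a\|^2R}{1+\langle a,S\rangle}.$$
So, on the sphere, a positive multiple of a reciprocal equals a program with at most $L^2$ fractions. We obtain a program $F_1$ that is within $1/8$ of $P^2$ on the part of the sphere inside the cube. Compute a bound $\Lambda$ for $|F_1|$ on the whole cube.

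It remains to penalize points off the sphere. We have
$$\|S\|^4=L\sum_\gamma S_\gamma^4-\sum_{\gamma<\gamma'}(S_\gamma-S_{\gamma'})^2(S_\gamma+S_{\gamma'})^2 .$$
For $X=S_\gamma-S_{\gamma'}$ and $X'=S_\gamma+S_{\gamma'}$,
$$\frac1{2\tau^2}\Big(2X^2-\frac{X^2}{1+\tau X'}-\frac{X^2}{1-\tau X'}\Big)=-\frac{X^2X'^2}{1-\tau^2X'^2}.$$
The left side contributes three fractions once its first term is rewritten using $X^2=2S_\gamma^2+2S_{\gamma'}^2-X'^2$. Summed over all pairs, the remaining squares form a multiple of $\|S\|^2$. Thus a program $F_2$ with $3\binom L2$ fractions and slope at most $\tau_0$ approximates $(\Lambda+1)(\|S\|^2-R)^2$ within $1/8$ on the cube.

Take $F=F_1+F_2$. The claim follows because $P(S)$ and $\|S\|^2-R$ are integers. ∎

**Lemma 8 (From equations to bandits).** *Let $S$ be given by (5), with $|S_\gamma|\le B$ for all choices of digits, and let $P$ have format $(t,h)$. Put $A=3h4^ht^2L^2$. One can decide whether $P(S)=0$ for some choice of digits by computing TC on at most*
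$$(LB^2+1)\,(sb)^{rL}\,sLZ^2$$
*instances with $d=sL+A+3$ and $K=p+1=O(d^2Z)$. Each instance is constructed in time polynomial in $d$, $Z$ and the length of the data.*

*Proof.* Try all possible values of $R=\|S\|^2$, of the digit sums $\sigma_\gamma$, and of $\pi=\sum_jz_j^2$. This gives the stated count.

For each choice, take $\varepsilon$ from Lemma 5, $\tau_0$ from Lemma 6 and $F$ from Lemma 7. The program $F$ has at most $A-3L$ fractions. Lemma 6 therefore provides $\Phi$ and $\zeta$, and Lemma 5 provides $E$.

If some point of $\Omega$ has $\|S\|^2=R$ and $P(S)=0$, then $\min E\le3\zeta^2/8$. Otherwise $\min E\ge5\zeta^2/8$. Lemma 4, with accuracy $\zeta^2/10$, separates these cases. ∎

*Proof of Theorem 3(a).* Fix a large $s$ and let $b=\lfloor B^{1/s}\rfloor$. For large $B$, the set $\{0,\dots,B-1\}$ is a union of two intervals of $b^s$ integers. After $2^L$ translations of the polynomial, it suffices to search $\{0,\dots,b^s-1\}^L$.

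Take $r=1$, $\alpha_\gamma=1$, and multipliers $1,b,\dots,b^{s-1}$ in each group. Then $S$ ranges over exactly this cube. The polynomial has format $((L+1)^h,h)$, so $A$ depends only on $L$ and $h$. Lemma 8 makes $O(B^2b^{L+2})$ calls with $K=O(b)$. Up to a polynomial in the length of the coefficients, the total time is
$$O\big(B^2\,b^{\,csL+O_{L,h}(1)}\big)=O\big(B^{cL+2+O_{L,h}(1/s)}\big).$$
Taking $s$ large enough proves the claim. ∎

Theorem 3(b) is deduced from Lemma 8 in Appendix C.

## 5 CONCLUSION

In fixed dimension, the transportation cost can be computed in logarithmic time per cell and dominated arm. Its degree in $K$ must grow with $d$ unless FPT = W[1]. Reducing that degree by a constant fraction would give an equal saving over exhaustive search for the two problems of Theorem 3.

The lower bounds are conditional. They also concern exact computation on inputs of high precision, and do not rule out fast approximations. We leave open whether one dominated arm can be handled in time $p^{d-1-\Omega(1)}$, and whether Theorem 3 extends to CNF formulas of arbitrary polynomial size.

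## A Proof of Lemma 4: Realizing an admissible function

Add the hinge $-x_1$ and the affine term $x_1$ to $E$, so that at least one unsquared hinge is present.

*Freeing $x_0$.* Let $E^\circ$ be given by the same formula as $E$, with $x_0$ now a variable and included in $\|x\|^2$. Put
$$\chi(u)=(1-u)_+^2+2u-1,\qquad E_1=E^\circ+M_1\chi(x_0).$$
We have $\chi(0)=0$ and $\chi(u)\ge\min(u^2,|u|)$. Every minimizer of $E_1$ satisfies $E^\circ\le E(0)$. It therefore lies in a computable ball centered at the origin, independent of $M_1$.

Let $\Gamma$ be a Lipschitz constant of $E^\circ$ on this ball, and take $M_1>\Gamma$. Comparing a minimizer with its projection on $\{x_0=0\}$ gives $M_1\chi(x_0)\le\Gamma|x_0|$. Hence $|x_0|\le\Gamma/M_1$ and
$$\min E-\Gamma^2/M_1\le\min E_1\le\min E.$$
Choose $M_1$ so that the error is at most $\eta/2$.

*Squaring the hinges.* For $M_2>0$ and every real $H$,
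$$H\le\frac{(M_2+H)_+^2}{2M_2}-\frac{M_2}2\le H+\frac{H^2}{2M_2}.$$
Replace each unsquared hinge by the middle expression. The minimum does not decrease. Evaluating at a minimizer of $E_1$ shows that it increases by at most $\eta/2$ for large $M_2$. After completing the square, the new function is a known constant plus
$$E_2(x)=w_0\|x-\mu_0\|^2+\sum_{k=1}^pw_k\big(H_k(x)\big)_+^2,$$
where $p\le J+2$ and $\mu_0$ does not depend on $M_2$.

*Building the arms.* Use objectives $0,\dots,m+2$, and let $M_3$ be large. For $H_k=\min(a-x_i,a'-x_j)$, give arm $k$ the means $a$ and $a'$ in objectives $i$ and $j$, or $\min(a,a')$ if $i=j$. Its other means among objectives $0,\dots,m$ equal $M_3$. Its last two means are $kM_3$ and $(p+1-k)M_3$. Arm $0$ has mean $(\mu_0,0,0)$. Use the weights $w_0,\dots,w_p$. Normalizing them only rescales TC by a known factor.

The last two objectives make arms $1,\dots,p$ Pareto optimal. For large $M_2$ and $M_3$, an arm that came from an unsquared hinge dominates arm $0$.

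Any minimizer of $g_0$ satisfies $w_0\|x-(\mu_0,0,0)\|^2\le E_2(\mu_0)$. This ball does not depend on $M_3$, and it contains the minimizers of $E_2$, extended by zeros. For large $M_3$, on this ball,
$$2g_0=E_2+w_0(x_{m+1}^2+x_{m+2}^2).$$
So the addition cost is $\frac12\min E_2$. Every removal cost is at least $\frac14M_3^2\min_kw_k$, which is larger when $M_3$ is large. Proposition 1 concludes the proof. ∎

## B Proof of Lemma 5: Simulating a perturbation

Let $\Omega_0=\{z\in\prod_jZ_j:\sum_jz_j=\sigma\}$. The *box* of $z\in\Omega_0$ is $z+[-\frac18,\frac18]^m$.

For a finite set $D\subset\mathbb Z$ and tables $c,c'$ on $D$ bounded in absolute value by $\beta\le1/8$, define
$$\psi(u)=\min_{t\in D}\big[(u-t)^2+c'(t)(u-t)+c(t)\big].\tag{7}$$
We use three properties.

1. If $t\in D$ and $|u-t|\le1/4$, the minimum is attained only at $t$. Indeed, that term is at most $7/32$ and the others are at least $11/32$.
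2. $\psi(u)\ge\frac12\mathrm{dist}(u,D)^2-2\beta$.
3. $\psi(u)-u^2$ is concave and piecewise linear. By property 1, it has exactly one kink between any two consecutive elements of $D$, and no others.

**Step 1: flat perturbations.** Put $\eta_0=1/(2000m^3Z^2)$, and let $W$ be flat with size at most $\eta_0/(2m^2)$. Build $\psi_{ij}$ by (7) from the tables of $(m+1)W$, and set
$$E_W(x)=\frac1{m+1}\Big[\Big(\sum_jx_j-\sigma\Big)^2+\sum_{0\le i<j\le m}\psi_{ij}(x_i-x_j)\Big].$$
We have the identity
$$\Big(\sum_jx_j\Big)^2+\sum_{0\le i<j\le m}(x_i-x_j)^2=(m+1)\|x\|^2 .$$
With property 3, it shows that $E_W$ is admissible, with $w_0=1$ and $O(m^2Z)$ hinges. With property 1, it shows that
$$E_W(z+y)=\|y\|^2+W(z,y)\quad\text{on every box}.\tag{8}$$

Now suppose that $x$ lies in no box. Let $z$ be a nearest point of $\prod_jZ_j$, let $y=x-z$, and put $\Delta=(\sum_jx_j-\sigma)^2+\frac12\|y\|^2$. Either $\|y\|_\infty>1/8$, in which case $\Delta\ge1/128$, or $|\sum_jz_j-\sigma|\ge1$, in which case Cauchy–Schwarz gives $\Delta\ge1/(2m+1)$. So $\Delta\ge1/(128m)$ and
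$$1+\|x\|^2\le1+2mZ^2+4\Delta\le388m^2Z^2\Delta .$$
Property 2 then yields
$$E_W(x)\ge\frac\Delta{m+1}-\eta_0\ge\eta_0(1+\|x\|^2)\quad\text{outside the boxes}.\tag{9}$$

**Step 2: the remaining terms.** Let $\Phi$ have size at most $1$. We construct a nonnegative combination $V$ of $O(m^2Z)$ functions $H_+^2$, a number $\rho\ge0$ and a flat $W$ such that
$$\Phi=W+V-\rho\|x\|^2\quad\text{on the boxes of }\Omega.\tag{10}$$
All coefficients in the construction are bounded by a fixed polynomial in $m$ and $Z$. Call a function *separable* if it has the form $\sum_j[v_j(z_j)+v_j'(z_j)y_j+v_j''(z_j)y_j^2]$.

Let $M=2Z+1$, $1\le i<j\le m$ and $|a|\le Z$. On every box,
$$\min\big(M+\tfrac a2-x_i,\ M-\tfrac a2-x_j\big)_+^2=\big(M-\tfrac a2-x_j\big)^2+(x_i+x_j-2M)(x_i-x_j-a)_+ .\tag{11}$$
Take $\psi$ from (7) with $D=Z_i-Z_j$, $c=0$ and $c'=-c''_{ij}/8$. Let $Q_{ij}(u)=8u^2-8\psi(u)$. By property 3, this is an affine function plus a nonnegative combination of functions $(u-a)_+$ with $|a|\le Z$. On a box, with $t=z_i-z_j$,
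$$Q_{ij}(x_i-x_j)=8\big(t^2+2t(y_i-y_j)\big)+c_{ij}''(t)(y_i-y_j),$$
which is flat. The product of $x_i+x_j$ with an affine function of $x_i-x_j$ is separable. Hence, by (11), a nonnegative combination of squared hinges equals $(x_i+x_j)Q_{ij}(x_i-x_j)$ up to flat and separable terms.

Sum these combinations over $1\le i<j\le m$. This gives the $c''_{ij}$ terms of $\Phi$ with $i\ge1$, plus eight times
$$\sum_{1\le i<j\le m}(x_i+x_j)\big((z_i-z_j)^2+2(z_i-z_j)(y_i-y_j)\big).$$
On the boxes of $\Omega$, the last sum equals
$$\sum_j\Big[x_j(mz_j^2-2\sigma z_j+\pi)+2y_j(mz_j^2-\pi)+2y_j^2(mz_j-\sigma)\Big],$$
so it is separable. The terms of $\Phi$ with $i=0$ are separable too. Up to flat terms, it therefore remains to produce a prescribed function $\sum_jv_j(z_j)y_j^2$.

For $t\in\{0,\dots,Z\}$, consider the squared hinges
$$\big(t+\tfrac12-x_j\big)_+^2\qquad\text{and}\qquad\min\big(M+t+\tfrac12-x_j,\ M-x_0\big)_+^2 .$$
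On the boxes, and up to flat terms, they equal $\mathbf 1\{z_j\le t\}y_j^2$ and $\mathbf 1\{z_j>t\}y_j^2$ respectively. For a large enough $\rho$, every function $v_j+\rho$ is a nonnegative combination of these step functions: use one for each increment of $v_j$, and $\mathbf 1\{z_j\le Z\}$ for the remaining constant. Since $\|x\|^2-\|y\|^2$ is flat, (10) follows.

**Step 3: restricting to $\Omega$.** On $\Omega_0$,
$$3\Big(\sum_jz_j^2\Big)^2=\sum_{1\le i<j\le m}(z_i-z_j)^4-m\sum_jz_j^4+4\sigma\sum_jz_j^3 .$$
So $\Pi+(\sum_jz_j^2-\pi)^2$ agrees on $\Omega_0$ with a pair function $\Pi'$. This function vanishes on $\Omega$ and is at least $1$ on $\Omega_0\setminus\Omega$. Choose $0<\nu\le\eta_0$ such that $\nu\Pi'$ has size at most $\eta_0/(4m^2)$.

For $\Phi$ of size at most $\varepsilon$, apply Step 2 to $\Phi/\varepsilon$ and multiply the result by $\varepsilon$. The bounds in Step 2 do not depend on $\Phi$. We can therefore choose $\varepsilon\le\nu/4$ in advance so that:

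- $\rho\le\eta_0/2$, and $W$ has size at most $\eta_0/(4m^2)$;
- $|W+V-\rho\|x\|^2|\le\nu/4$ on every box;
- for every $z$, the function $\|y\|^2+\Phi(z,y)$ is strictly convex with its minimizer in $[-\frac18,\frac18]^m$.

Let $E=E_{W+\nu\Pi'}+V-\rho\|x\|^2$. It is admissible with $O(m^2Z)$ hinges. Outside the boxes, (9) and $V\ge0$ give $E\ge\eta_0/2\ge\varepsilon$. On the boxes of $\Omega_0\setminus\Omega$, (8) gives $E\ge3\nu/4\ge\varepsilon$. On the box of $z\in\Omega$, (8) and (10) give $E=\|y\|^2+\Phi(z,y)$, whose minimum is $\Psi_\Phi(z)$. ∎

## C Proof of Theorem 3(b): Encoding a formula

Fix an integer $\beta>3/\eta$ and let $b=2^\beta$. We choose $\kappa>0$ small enough in terms of $\eta$, $b$ and $f$, and in particular $\sqrt\kappa<\eta/3$. Let $\omega=\lceil\sqrt\kappa\log_2n\rceil$.

**Reducing width and frequency.** Following Schuler (2005), branch on any clause with more than $\omega$ literals. One branch keeps only the first $\omega$ literals of the clause, and the other sets those literals to false. A path takes at most $\lfloor n^{1+\kappa}\rfloor$ steps of the first kind and $\lfloor n/\omega\rfloor$ of the second. The number of leaves is therefore at most
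$$\binom{\lfloor n^{1+\kappa}\rfloor+\lfloor n/\omega\rfloor}{\lfloor n/\omega\rfloor}\le2^{(\sqrt\kappa+o(1))n}.$$
At a leaf, only $o(n)$ variables occur in more than $n^{2\kappa}$ clauses, and we try all their values. Formulas with an empty clause are discarded. It suffices to solve each remaining formula in time $2^{(c+c/\beta+o(1))n}$.

**Forming the groups.** Pack the variables into $n'=\lceil n/\beta\rceil$ digits in base $b$. Each clause reads at most $\omega$ digits, and each digit is read by at most $\Delta=\beta\lceil n^{2\kappa}\rceil$ clauses. Greedily color the digits with $\omega\Delta$ colors so that the digits of each clause have distinct colors. Set
$$L_0=\lceil n^{3\kappa}\rceil,\quad L=L_0+\omega\Delta,\quad t=Lb^\omega+1,\quad h=b\omega,$$
$$s=A=3h4^ht^2L^2,\qquad r=\Big\lceil\frac{n'}{sL_0}\Big\rceil .$$
Cut the color classes into pieces of $sr$ digits, with at most one smaller piece per color. This gives at most $L$ pieces. Pad with unused digits to obtain exactly $L$ groups, each an $s\times r$ array. Every clause reads at most one digit of each group.

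The dimension in Lemma 8 will be $d=s(L+1)+3=n^{O(b\sqrt\kappa)}$. For small enough $\kappa$,
$$d\le\sqrt n,\qquad f(d)=2^{o(n)},\qquad rd=(1+o(1))\,n/\beta .\tag{12}$$

**Packing the clauses.** Label the clauses by primes larger than $\max(b,L)$, so that clauses touching a common group receive different primes. Greedy coloring needs at most $\omega sr\Delta=O(n^{1-\kappa}\log n)$ primes. Taking the smallest available ones, their product $M$ satisfies $\log M=O(n^{1-\kappa}\log^2n)$.

Fix a group $\gamma$ and a label $q$. At most one clause labelled $q$ touches the group. If it reads the digit $\xi_{j^*,e^*}$, require
$$\theta_j\equiv\mathbf 1\{j=j^*\}\quad(j\in G_\gamma),\qquad\alpha_{\gamma,e}\equiv\mathbf 1\{e=e^*\}\pmod q .$$
If there is no such clause, require zero residues. By the Chinese remainder theorem we can take $\alpha_{\gamma,e}\in[0,M)$ and $\theta_j\in[jM,(j+1)M)$. The $\theta_j$ are then distinct, and $|S_\gamma|\le B=(nM)^{O(1)}$. Modulo $q$, the form $S_\gamma$ equals the digit that the clause reads.

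Assign each clause to one of the groups it touches, called its owner. List the digits of its literals, repeating some if necessary to reach length $\omega$. Clauses with the same owner have distinct labels. Chinese remaindering thus gives, for each $\gamma$, the following objects with coefficients in $[0,M)$.

- Linear forms $X_{\gamma,1}(S),\dots,X_{\gamma,\omega}(S)$. If $\gamma$ owns a clause labelled $q$, they equal its listed digits modulo $q$.
- A polynomial $U_\gamma$ in $\omega$ variables, of degree less than $b$ in each. If $\gamma$ owns a clause labelled $q$, then $U_\gamma$ interpolates modulo $q$ the indicator, on $\{0,\dots,b-1\}^\omega$, that the clause is violated. Otherwise $U_\gamma\equiv0\pmod q$.

Let $P_0(S)=\sum_\gamma U_\gamma(X_{\gamma,1},\dots,X_{\gamma,\omega})$. Modulo $q$, this is the number of violated clauses labelled $q$, which is at most $L<q$. Hence the digits satisfy the formula exactly when $M$ divides $P_0(S)$.

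Moreover $|P_0(S)|\le(nM)^{O(b\omega)}=2^{o(n)}$. For each multiple $v$ of $M$ in this range, apply Lemma 8 to $P_0-v$, which has format $(t,h)$.

**Counting the time.** The numbers $B$, $Z=(2b)^r$ and $(sb)^{rL}=2^{O(n\log n/s)}$ are all $2^{o(n)}$. So there are $2^{o(n)}$ calls, each on an instance constructed in time $2^{o(n)}$. By (12), one call takes time
$$f(d)\,\big(O(d^2Z)\big)^{cd}\,2^{o(n)}=2^{c(\beta+1)rd+o(n)}=2^{(c+c/\beta+o(1))n}.$$
Including the initial branching, the total is $2^{(c+c/\beta+\sqrt\kappa+o(1))n}=O(2^{(c+\eta)n})$. ∎
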